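# The Sample Complexity of the NetMF Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many random walks are needed to estimate the NetMF matrix, the entrywise truncated logarithm of a network's normalized co-occurrence probabilities. Estimators see only the samples, the number of negative samples is one, and error is measured in the degree-weighted spectral norm.

Consider weighted networks on $n$ vertices whose minimum degree is at least a fixed fraction of the average, and $M\gg n^2/\log n$ samples. For window size one, the minimax error is
$$(1+o(1))\,\frac{\beta\,n}{\sqrt{8M\log n}},$$
where $\beta=0.2801\ldots$ is Bernstein's constant. This case is the estimation of the positive PMI matrix of a symmetric co-occurrence distribution. Up to a constant factor, the same rate is optimal for every fixed window and without the degree condition. The optimal estimator replaces the logarithm in NetSMF by a different function of the counts.

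For simple graphs and any fixed window of size at least two, the answer changes. At small constant error, $n^{3/2}$ walks are necessary and sufficient up to logarithmic factors, whereas NetSMF needs $\Omega(n^2)$ samples.

## 1 Introduction

Many embedding methods count how often pairs of objects occur together, take logarithms of the normalized counts, and factorize the result. For words, the matrix being factorized is the positive pointwise mutual information (PMI) matrix [13]. For the random walks of DeepWalk [14], it is the NetMF matrix [16].

The NetMF matrix is often dense. Qiu et al. [17] therefore proposed NetSMF, which samples $O(Tm\epsilon^{-2}\log n)$ paths from a network with $m$ edges and window size $T$. By a theorem of Cheng et al. [5], these paths spectrally approximate the matrix *before* the logarithm. The guarantee after the logarithm is much weaker. On a regular network it bounds the Frobenius error by $4\epsilon n^{3/2}$, while the NetMF matrix itself has Frobenius norm at most $n$. Later convergence rates for co-occurrence matrices [18] also stop before the logarithm.

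This leaves open the basic question behind the approach: how many samples determine the matrix that is actually factorized? We answer it with upper and lower bounds, summarized in Table 1. A network is *balanced* if its minimum degree is at least a fixed fraction of its average degree.

**Table 1: Worst-case number of samples for small error $\epsilon$, with $T$ fixed.**

| Estimator | Networks | Samples |
|---|---|---|
| Optimal | weighted, balanced, $T=1$, $\epsilon\to0$ | $(\beta^2/8+o(1))\,n^2/(\epsilon^2\log n)$ |
| Optimal | weighted, $T\ge1$ | $\Theta(n^2/(\epsilon^2\log n))$ |
| Optimal | simple, balanced, $T\ge2$, $\epsilon\ge n^{-1/6}$ | $n^{3/2}/\epsilon$, up to logarithms |
| NetSMF | simple, regular, $T\ge2$ | $\Omega(n^2)$ |

**An exact constant.** For balanced weighted networks and $T=1$, our bounds agree to a factor $1+o(1)$. Both come from Fourier analysis in the square root of a count's mean. On that scale, frequencies below $2\sqrt{\log n}$ can be estimated in spectral norm, and higher frequencies can be hidden.

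**A barrier for embeddings.** The lower bound applies to singular vectors too. On our hard weighted networks, the two-dimensional NetMF embedding reveals a partition of the vertices. No subspace of dimension $o(n)$ computed from the samples correlates with that partition.

**A polynomial saving on simple graphs.** Taking powers of a sampled network is far more efficient than sampling the powers. This lowers the exponent from $2$ to $3/2$, and no estimator achieves a smaller exponent.

## 2 Preliminaries

A *network* is a symmetric nonnegative $n\times n$ matrix $A$ with positive degrees $d_u=\sum_vA_{uv}$. It may have loops and need not be connected. A *simple graph* has entries in $\{0,1\}$ and no loops.

**Table 2: Notations.**

| Notation | Description |
|---|---|
| $D$, $\mathrm{vol}$ | $\mathrm{diag}(d_u)$ and $\sum_ud_u$ |
| $\pi_u$, $\Pi$ | $d_u/\mathrm{vol}$ and $\mathrm{diag}(\pi_u)$ |
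| $P$, $B$ | $D^{-1}A$ and $D^{-1/2}AD^{-1/2}$ |
| $\log_+x$ | $\log\max(1,x)$, applied entrywise; logarithms are natural |
| $J$, $\circ$ | all-ones matrix and entrywise product |

The co-occurrence distribution and the NetMF matrix are
$$p_{uv}=\frac{\pi_u}{T}\sum_{r=1}^T(P^r)_{uv},\qquad N_{uv}=\log_+\frac{p_{uv}}{\pi_u\pi_v}.$$
This is the matrix of [17] with one negative sample, the value used in its experiments. When $T=1$, $p$ is an arbitrary symmetric distribution with positive marginals.

**Samples.** A *pair* is a draw from $p$. A *walk* is a $T$-step random walk started from $\pi$. Samples are independent. A pair can be drawn from a walk, so lower bounds for walks also hold for pairs. On a simple graph, the endpoints returned by NetSMF's path sampler are exactly pairs. Our lower bounds concern estimators that see only the samples. They do not cover algorithms that read the adjacency matrix.

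**Error.** We use $\|X\|_\pi=\|\Pi^{1/2}X\Pi^{1/2}\|$, where $\|\cdot\|$ is the spectral norm. On regular networks this is $\|X\|/n$. Since $\log_+^2x\le x$, we always have $\|N\|_\pi\le\|\Pi^{1/2}N\Pi^{1/2}\|_F\le1$. A network is *$\kappa$-balanced* if $\pi_u\ge\kappa/n$ for all $u$.

**Bernstein's constant.** A function has *type $\Omega$* if it is entire of exponential type at most $\Omega$. Bernstein's constant [2, 22] is
$$\beta=\inf_{F\text{ of type }1}\ \sup_{x\in\mathbb R}\big||x|-F(x)\big|=0.2801\ldots$$
Throughout, we write
$$\rho=\frac{\beta\,n}{\sqrt{8M\log n}}.$$
"With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

## 3 Estimating the NetMF Matrix from Pairs

### 3.1 Unbiased Estimation on the Square-Root Scale

Suppose a count is Poisson with mean $t^2$. The entry we want has the form $\log_+(t^2/s)$, where $s$ is the count expected under independence. We approximate this function of $t$ by one of limited bandwidth, and estimate the approximation without bias.

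**Lemma 1.** *Let $f_a(x)=a\log_+(x^2/a^2)$ for $a>0$. There is an even function $F_a$ of type 1, real on $\mathbb R$, such that on $\mathbb R$*
$$|F_a-f_a|\le\beta+\frac{C}{\sqrt{1+a}},\qquad |F_a'|\le C,$$
*where $C$ is an absolute constant.*

**Lemma 2.** *Let $F$ be even and of type $\Omega\ge1$, with $|F'|\le\Lambda$ on $\mathbb R$. Define*
$$\psi_F(j)=\frac{d^j}{d\lambda^j}\Big[e^\lambda F(\sqrt\lambda)\Big]_{\lambda=0}.$$
*If $Y$ is Poisson with mean $t^2$, then $\mathbb E\,\psi_F(Y)=F(t)$. Moreover, for all $j\ge0$,*
$$|\psi_F(j)-F(\sqrt j)|\le C\Lambda\,\Omega^2e^{\Omega^2/8}.$$

*Proofs.* See Appendix.

### 3.2 The Algorithm

Let $M_1=\lceil M/\log n\rceil$, $M_2=M-2M_1$ and $\Omega^2=4\log n-24\log\log n$.

**Step 1: Estimate the Marginals.** Let $c_u$ be the number of the first $M_1$ pairs that begin with $u$. Set $\hat\pi_u=(c_u+1)/(M_1+1)$.

**Step 2: Count Co-occurrences.** Read a Poisson$(M_2)$ number of further pairs, and output zero if too few remain. Let $Y_{uv}$ count the unordered pair $\{u,v\}$. Set $s_{uv}=2M_2\hat\pi_u\hat\pi_v$ for $u\ne v$, and $s_{uu}=M_2\hat\pi_u^2$.

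**Step 3: Transform the Counts.** For each entry put $a=\Omega\sqrt{s_{uv}}$ and $F(t)=F_a(\Omega t)/a$. Output $\hat N_{uv}=\psi_F(Y_{uv})$.

**Connection to NetSMF.** On a regular simple graph, NetSMF counts all $M$ pairs and outputs $\log_+(Y_{uv}/s)$ off the diagonal, with $s=2M/n^2$. Its diagonal entries are at most $\log n$. If $s\le e^{-2}$, then $\log^2(j/s)\le j\log^2(1/s)$ for all $j\ge1$. Its output $\tilde N$ therefore satisfies
$$\|\tilde N\|_\pi^2\le\frac{\|\tilde N\|_F^2}{n^2}\le s\log^2\frac1s+\frac{\log^2n}{n}.$$
So with $M=o(n^2)$, NetSMF has the same error as the zero matrix, up to $o(1)$.

**Example.** Let $T\ge2$, and take $2T$ disjoint copies of the incidence graph of a projective plane. Two points of one plane have $p_{uv}/(\pi_u\pi_v)\ge4-o(1)$, so $\|N\|_\pi\ge1/(4T)$ for large $n$. NetSMF thus needs $\Omega(n^2)$ samples for small constant error, although $m=O(n^{3/2})$.

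### 3.3 Approximation Error Analysis

In both theorems below, $n\to\infty$ and $M\log n/n^2\to\infty$. There is no upper restriction on $M$.

**Theorem 1.** *For every network and every window size, the algorithm uses $M$ pairs and satisfies $\mathbb E\|\hat N-N\|_\pi\le C\rho$, with $C$ absolute. For fixed $\kappa>0$, uniformly over $\kappa$-balanced networks,*
$$\mathbb E\|\hat N-N\|_\pi\le(1+o(1))\,\rho.$$

**Theorem 2.** *Fix $T\ge1$ and $\kappa\in(0,1)$.*

*(a) For every estimator that uses $M$ walks, some $\kappa$-balanced weighted network has*
$$\mathbb E\|\hat N-N\|_\pi\ge(1-o(1))\,T^{-3/2}\rho.$$

*(b) For each $\delta>0$ there is a joint distribution of a weighted network and a vector $z\in\{\pm1\}^n$ with the following properties.*

- *W.h.p. the network is $\kappa$-balanced, two singular values of $N/n$ exceed $(1-\delta)T^{-3/2}\rho$, and all others are $o(\rho)$.*
- *W.h.p. $z/\sqrt n$ is within $o(1)$ of the span of the top two singular vectors of $N$.*
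- *Every orthogonal projection $R$ of rank $o(n)$ computed from $M$ walks has $\mathbb E\|Rz\|^2=o(n)$.*

*Proofs.* See Appendix.

**Discussion on the Approximation Error.** For $T=1$, the minimax error on $\kappa$-balanced networks is $(1+o(1))\rho$. The theorems hold along every admissible sequence $(n,M)$. Hence, for each fixed $T$, the sample complexity over all networks is $\Theta(n^2/(\epsilon^2\log n))$ once $n$ is large and $\epsilon$ is below a constant.

The constant has a short explanation. Bandwidth $\Omega$ gives bias $\beta/(\Omega\sqrt s)$ per entry and amplifies the noise by about $e^{\Omega^2/8}$. In spectral norm, bias can add up by a factor $n$, while independent noise adds up by a factor $\sqrt n$. The largest affordable bandwidth therefore has $e^{\Omega^2/8}\approx\sqrt n$.

## 4 Simple Graphs

The hard networks of Theorem 2 store information in $\Theta(n^2)$ edge weights. In a simple graph, every function of a single entry of $A$ is linear in that entry. Write
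$$H=\frac1T\sum_{r=2}^T\Pi^{-1/2}B^r\Pi^{-1/2},\qquad K_{uv}=\frac1{T\,\mathrm{vol}\,\pi_u\pi_v}.$$
Then
$$N=\log_+(H+A\circ K)=\log_+H+A\circ\Delta,\qquad \Delta=\log_+(H+K)-\log_+H.\tag{1}$$
We estimate $H$ in Frobenius norm and $A\circ\Delta$ in spectral norm. We use only the first step of each walk, which is a uniform directed edge. These edges are split into four equal batches.

**Step 1: Check for a Sparse Graph.** If every edge seen in the first batch is seen at least $20\log n$ times, output the NetMF matrix of the observed graph (zero if it is undefined) and stop.

**Step 2: Estimate the Scales.** From the second batch, let $\hat\pi$ be the empirical distribution of first endpoints. Let $1/\widehat{\mathrm{vol}}$ be the fraction of pairs of samples that coincide. Substituting these in $K$ gives $\hat K$.

**Step 3: Take Powers.** Let $E$ be the empirical distribution of the third batch, viewed as a matrix. Set $\hat H=\frac1T\sum_{r=2}^T\hat\Pi^{-1}(E\hat\Pi^{-1})^r$, and form $\hat\Delta$ from $\hat H$ and $\hat K$.

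**Step 4: Add the Edge Term.** With $E'$ the empirical distribution of the fourth batch, output $\hat N=\log_+\hat H+\widehat{\mathrm{vol}}\,E'\circ\hat\Delta$.

**Theorem 3.** *Fix $T\ge2$ and $0<\kappa\le1/(4T)$. There are $c,C,\epsilon_0>0$ such that the following hold for large $n$ and $n^{-1/6}\le\epsilon\le\epsilon_0$.*

*(a) With $Cn^{3/2}\log n/\epsilon$ walks, the estimator has $\|\hat N-N\|_\pi\le\epsilon$ with probability at least $0.9$ on every $\kappa$-balanced simple graph.*

*(b) No estimator has this guarantee with $cn^{3/2}/(\epsilon\log^2n)$ walks.*

*(c) For fixed $\epsilon$, a variant of the estimator has this guarantee on all simple graphs with $O_{T,\epsilon}(n^{3/2}\log n)$ walks.*

*Proof.* See Appendix.

## 5 Related Work

### 5.1 Embedding as Matrix Factorization

Levy and Goldberg [13] connected skip-gram to PMI, and Qiu et al. [16] derived the matrix for DeepWalk. The sampling guarantees of [5, 18] concern linear co-occurrence statistics. Fan [6] studies statistical inference for PMI and skip-gram. Low-rank approximation of entrywise transformed matrices has been studied in streaming [8] and fine-grained complexity [19], where the input is available exactly. We know of no earlier minimax rate for the NetMF or positive PMI matrix in spectral norm. Estimating a nonlinear statistic of a matrix product from samples of its factors, as in Section 4, appears in Amossen et al. [1].

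### 5.2 Estimation of Nonsmooth Functionals

A logarithmic saving over plug-in estimation is known for scalar properties of distributions, including entropy [21, 10, 23] and $L_1$ distance [21, 9]. Those results determine rates up to constant factors. The rate for $L_1$ distance is the closest precedent for Theorems 1 and 2.

Our general strategy comes from Lepski, Nemirovski and Spokoiny [12]: estimate an approximant without bias, and obtain priors by duality. Cai and Low [4] found Bernstein's constant in an exact minimax risk for bounded Gaussian means. Complex-analytic bounds for mixtures appear in Polyanskiy and Wu [15], and the second-moment method for mixtures is classical [7].

What we add is the pair of Lemmas 2 and 5. They have the same exponent $\Omega^2/8$, uniformly over all Poisson means. Together with a matrix form of the second-moment argument, they give the exact constant.

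## 6 Conclusion

For a fixed window, estimating the NetMF matrix of a weighted network to small error $\epsilon$ takes $\Theta(n^2/(\epsilon^2\log n))$ samples. We determined the leading constant for balanced networks with $T=1$. For simple graphs with $T\ge2$, the exponent of $n$ is $3/2$.

**Future Work.** The exact constant for $T\ge2$ remains open, as does the logarithmic factor in Theorem 3. Our error is additive, so bounds relative to $\|N\|_\pi$ would be useful when that norm is small. We have counted samples and have not optimized running time.

## Appendix

We use four standard facts.

- **(F1)** If $F$ has type $\Omega$ and $|F|\le1$ on $\mathbb R$, then $|F'|\le\Omega$ on $\mathbb R$ and $|F(w)|\le e^{\Omega|\mathrm{Im}\,w|}$ on $\mathbb C$ [3].
- **(F2)** A matrix with at most $n$ rows and columns, whose entries are independent, centered and of $L^4$ norm at most $b$, has expected spectral norm at most $Cb\sqrt n$ [11]. Splitting into triangular parts gives the same bound for symmetric matrices.
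- **(F3)** Let $X_i$ be independent $n\times n$ matrices with $\|X_i\|\le b$. Suppose $\sum\mathbb EX_iX_i^\top$ and $\sum\mathbb EX_i^\top X_i$ have norm at most $v$. Then w.h.p. $\|\sum(X_i-\mathbb EX_i)\|\le C(\sqrt{v\log n}+b\log n)$ [20].
- **(F4)** If $Y$ is Poisson with mean $t^2$, each absolute moment of $\sqrt Y-|t|$ is bounded uniformly in $t$.

Also, $\log_+$ is 1-Lipschitz, and multiplying its argument by $c$ changes its value by at most $|\log c|$.

### A. The Upper Bound

**Proof of Lemma 1.** Let $k$ be the probability density proportional to $(\sin(x/4)/x)^4$. It is even, has type 1, and has a finite second moment. For Lipschitz $f$, the convolution $f*k$ has type 1 and
$$|f*k-f|\le C\min\{\mathrm{Lip}(f),\mathrm{Lip}(f')\}.$$
Since $f_a$ is 2-Lipschitz, $F_a=f_a*k$ works for $a<16$.

For $a\ge16$, put $\theta=a^{-1/2}$ and $\phi(x)=(\sin(\theta x)/(\theta x))^2$, which has type $2\theta$. Rescaling the definition of $\beta$ gives an even real function $G$ of type $1-2\theta$ with $||x|-G(x)|\le(\beta+\theta)/(1-2\theta)$.

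The slope of $f_a$ jumps by 2 at $\pm a$, and $|f_a''|\le2/a$ elsewhere. The slope of $|x|\phi(x)$ jumps by 2 at zero, and its second derivative is $O(\theta)$ elsewhere. Hence
$$\tilde f(x)=f_a(x)-\sum_\pm|x\pm a|\,\phi(x\pm a)$$
is Lipschitz and has an $O(\theta)$-Lipschitz derivative. Define
$$F_a(x)=(\tilde f*k)(x)+\sum_\pm G(x\pm a)\,\phi(x\pm a).$$
This function is even and has type 1. As $\phi(x-a)+\phi(x+a)\le1+(\theta a)^{-2}$, its error is at most $\beta+O(\theta)$. Finally, $F_a-f_a*k$ is bounded and has type 1, so (F1) gives $|F_a'|\le C$. ∎

**Proof of Lemma 2.** Since $F$ is even, $e^\lambda F(\sqrt\lambda)$ is entire. Its Taylor series at $\lambda=t^2$ gives unbiasedness. Also $\psi_F(0)=F(0)$.

For $j\ge1$, apply Cauchy's formula on $|\lambda|=j$ to $e^\lambda(F(\sqrt\lambda)-F(\sqrt j))$. For $|\vartheta|\le\pi$ write
$$w=\sqrt j\,e^{i\vartheta/2},\qquad r=\sqrt j\,|\vartheta|,\qquad v=|\mathrm{Im}\,w|\ge r/\pi.$$
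Then $|e^{w^2}|=e^{j-2v^2}$. By (F1) applied to $F'$, we have $|F(w)-F(\sqrt j)|\le\Lambda re^{\Omega v}$. Since $j!\,e^j/j^j\le e\sqrt j$,
$$|\psi_F(j)-F(\sqrt j)|\le C\Lambda\int_0^{\pi\sqrt j}r\,e^{\Omega v-2v^2}\,dr.$$
The exponent is always at most $\Omega^2/8$. For $r\ge\pi\Omega$ it is at most $-r^2/\pi^2$. Splitting the integral at $\pi\Omega$ proves the bound. ∎

**Proof of Theorem 1.** Step 2 runs out of samples with probability at most $\exp(-M/(4\log^2n))=o(\rho)$, and the error is then at most 1. We may therefore assume an unlimited supply. The counts $Y_{uv}$, $u\le v$, are then independent Poisson variables, independent of $\hat\pi$. Their means $t_{uv}^2$ satisfy $t_{uv}^2/s_{uv}=p_{uv}/(\hat\pi_u\hat\pi_v)$. Put $N^\circ_{uv}=\log_+(t_{uv}^2/s_{uv})$.

*Marginals.* Let $\lambda_u=(M_1+1)\pi_u$ and $r_u=\pi_u/\hat\pi_u=\lambda_u/(c_u+1)$. The binomial distribution gives
$$\mathbb Er_u\le1,\qquad r_u\le\lambda_u,\qquad\Pr(r_u>4)\le e^{-\lambda_u/16}.\tag{2}$$
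Separating the vertices with $\lambda_u\le48\log n$ shows that $\mathbb E\max_ur_u=O(\log n)$.

Since $\log^2r\le r+1/r-2$ and $\mathbb E(1/r_u)\le1+1/\lambda_u$, we have $\mathbb E\log^2r_u\le1/\lambda_u$. Now $|N^\circ_{uv}-N_{uv}|\le|\log r_u|+|\log r_v|$, so
$$\mathbb E\|N^\circ-N\|_\pi\le2\Big(\sum_u\pi_u\,\mathbb E\log^2r_u\Big)^{1/2}\le2\sqrt{n/M_1}=o(\rho).$$

*Bias.* Condition on $\hat\pi$, and let $a_*=\min_{u\ne v}\Omega\sqrt{s_{uv}}$. By Lemmas 1 and 2, for $u\ne v$,
$$\sqrt{\pi_u\pi_v}\,\big|\mathbb E[\hat N_{uv}\mid\hat\pi]-N^\circ_{uv}\big|\le\Big(\beta+\frac C{\sqrt{1+a_*}}\Big)\frac{\sqrt{r_ur_v}}{\Omega\sqrt{2M_2}}.$$
The matrix $(\sqrt{r_ur_v})$ has Frobenius norm $\sum_ur_u$, whose mean is at most $n$. So the off-diagonal bias contributes at most $C\rho$. The diagonal contributes $O(\mathbb E\max_ur_u/(\Omega\sqrt M))=o(\rho)$.

On a $\kappa$-balanced network, $\max_ur_u\le4$ implies $a_*\ge\kappa\Omega\sqrt{2M_2}/(4n)\to\infty$. By (2), the complementary event contributes at most $n^2(M_1+1)e^{-\kappa M_1/(16n)}=o(1)$ to $\mathbb E\sum_ur_u$. The bias therefore contributes at most $(\beta+o(1))\,n/(\Omega\sqrt{2M_2})=(1+o(1))\rho$.

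*Noise.* The function $F$ in Step 3 has $|F'|\le C/\sqrt{s_{uv}}$. By Lemma 2 and (F4), given $\hat\pi$, the centered entries of $\hat\Pi^{1/2}\hat N\hat\Pi^{1/2}$ have $L^4$ norm at most
$$\frac{C\Omega^2e^{\Omega^2/8}}{\sqrt M}\le\frac{C\sqrt n}{\sqrt M\log^2n}.$$
Apply (F2). Replacing $\hat\Pi$ by $\Pi$ costs a factor $\max_ur_u$. So the noise contributes $O(n/(\sqrt M\log n))=o(\rho)$. ∎

### B. Three Lemmas

**Lemma 3.** *If $\|X\|,\|X'\|\le2$ and $r\ge2$, then*
$$\|X^r-X'^r\|_F\le r2^r\,\|X-X'\|\,\max(\|X\|_F,\|X'\|_F).$$

*Proof.* Each term of $\sum_{i<r}X^i(X-X')X'^{\,r-1-i}$ has a factor $X$ or $X'$. Bound that factor in Frobenius norm and the others in spectral norm. ∎

**Lemma 4.** *Fix $T$ and $\kappa,\delta>0$, and let $M\ge n^{5/4}$. Suppose each ordered pair $(u,v)$ of a $\kappa$-balanced network independently receives Poisson$(\tau A_{uv})$ tokens, where $\tau\,\mathrm{vol}\ge(1+\delta)MT$. A procedure that sees only the tokens can simulate $M$ walks up to total variation $o(1)$.*

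*Proof.* Put each token in an initial pile with probability $1/T$, and otherwise in the pile of its first vertex. Shuffle all piles. Take the first edge of each walk from the initial pile, and each later edge from the pile of the current vertex. With unlimited piles this gives exactly independent walks.

The initial pile has Poisson size with mean at least $(1+\delta)M$. The pile of $u$ has Poisson size with mean at least $(1+\delta)M(T-1)\pi_u$. The demand on it is a sum of $M$ independent variables in $[0,T]$, with total mean $M(T-1)\pi_u$. Since $M\pi_u\ge\kappa n^{1/4}$, Chernoff bounds show that w.h.p. no pile runs out. ∎

**Lemma 5.** *For each $\delta\in(0,1/4)$ there are even probability densities $\mu_\pm$, with finite moments of order 1000, that satisfy*
$$\int|\xi|\,(\mu_+-\mu_-)\,d\xi\ge2(\beta-\delta)$$
*and have the following property. Let $t_0\ge0$ and $\Omega\ge1$. Let $Q_\pm$ be the law of a Poisson variable with mean $(t_0+\xi/\Omega)^2$, where $\xi\sim\mu_\pm$, and let $Q=(Q_++Q_-)/2$. Then*
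$$\chi:=\sum_j\frac{(Q_+(j)-Q(j))^2}{Q(j)}\le C_\delta\,e^{-(1-\delta)\Omega^2/4}.$$

*Proof. The priors.* Let $\mathcal S$ be the space of real functions whose Fourier transform is smooth and compactly supported outside $[-1,1]$. The functional $g\mapsto\int|x|g$ has norm at least $\beta$ on $(\mathcal S,\|\cdot\|_1)$. Otherwise, Hahn–Banach would give a function $r$ with $\|r\|_\infty<\beta$ such that $|x|-r$ annihilates $\mathcal S$. By the Paley–Wiener–Schwartz theorem, $|x|-r$ would agree almost everywhere with a function of type 1. This contradicts the definition of $\beta$.

After symmetrizing, we obtain an even $g\in\mathcal S$ with $\|g\|_1=2$ and $\int|x|g\ge2\beta-\delta$. Since $\int g=0$, its positive and negative parts $g_\pm$ are probability densities. Let $\nu$ be the density proportional to $(1+|\xi|)^{-1002}$, and set $\mu_\pm=(1-\delta)g_\pm+\delta\nu$. The first inequality follows.

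*The contour shift.* Let $q_j(t)=e^{-t^2}t^{2j}/j!$. For real $t$ and $v$,
$$|q_j(t+iv)|=e^{2v^2}q_j\big(\sqrt{t^2+v^2}\big).\tag{3}$$
Write $g=2\,\mathrm{Re}\,G$, where $G$ contains the frequencies above 1. The function $G$ is entire and decays rapidly on horizontal strips. On its spectrum, the multiplier $e^{-yx}$ equals $e^{-y}e^{-y|x-1|}$. For $y>0$, the second factor is the Fourier transform of a modulated Poisson kernel, which has $L^1$ norm 1. Hence $\|G(\cdot+iy)\|_1\le e^{-y}\|G\|_1$.

Let
$$e_j=Q_+(j)-Q(j)=(1-\delta)\,\mathrm{Re}\int q_j(t_0+\xi/\Omega)\,G(\xi)\,d\xi.$$
Shift the contour to $\mathrm{Im}\,\xi=\Omega^2/4$. This gains a factor $e^{-\Omega^2/4}$ from $G$ and loses $e^{\Omega^2/8}$ by (3). On $\mathbb R$ we have $\sum_jq_j=1$ and $q_j\le C/\sqrt{j+1}$. Therefore
$$\sum_j|e_j|\le C_\delta\,e^{-\Omega^2/8},\qquad|e_j|\le\frac{C_\delta\,e^{-\Omega^2/8}}{\sqrt{j+1}}.\tag{4}$$

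*The denominator.* Let $L=e^{\delta\Omega^2/5000}$. Stirling's formula gives $q_j(t)\ge c/\sqrt{j+1}$ for $t\in[\sqrt j,\sqrt j+1]$. So when $|\sqrt j-t_0|\le L$, the component $\nu$ ensures
$$Q(j)\ge\frac{c_\delta\,(\Omega L)^{-1002}}{\sqrt{j+1}}.$$
By (4), these $j$ contribute at most $C_\delta(\Omega L)^{1002}e^{-\Omega^2/4}\le C_\delta'e^{-(1-\delta)\Omega^2/4}$ to $\chi$.

For the remaining $j$, use $e_j^2/Q(j)\le|e_j|\le\int q_j(t_0+\xi/\Omega)|g(\xi)|\,d\xi$. By (F4) and the rapid decay of $g$, their sum is at most $C_{\delta,k}L^{-k}$ for every $k$. Take $k\ge1250/\delta$. ∎

### C. Proof of Theorem 2

Fix a small $\delta>0$ and take $\mu_\pm$ from Lemma 5. Write $\mathbb E_{\mu_\pm}|\xi|=\alpha\pm\gamma$, so that $\alpha\ge\gamma\ge\beta-\delta$. Put
$$\Omega^2=\frac{4\log n}{1-2\delta},\qquad s=\frac{2(1+2\delta)MT}{n^2},\qquad\omega=\Omega\sqrt s\to\infty.$$
With $t_0=\sqrt s$, Lemma 5 gives $n\chi\to0$.

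*The network.* Choose independent uniform signs $\sigma,z_1,\dots,z_n$. For $u<v$, independently draw $\xi_{uv}=\xi_{vu}$ from $\mu_{\sigma z_uz_v}$, and set $\xi_{uu}=0$. Let $A_{uv}=(1+\xi_{uv}/\omega)^2$, and write $A=J+Z$.

Given the signs, the entries $\omega Z_{uv}=2\xi_{uv}+\xi_{uv}^2/\omega$ have mean $o(1)$ and bounded moments of order 500. Moment inequalities and (F2) show that w.h.p. all row sums of $Z$ are $o(n/\omega)$, and
$$\|Z\|=o(n/\omega),\qquad\|Z\|_F=O(n/\omega).$$
In particular, all degrees are $(1+o(1/\omega))n$, and the network is $\kappa$-balanced.

*Its NetMF matrix.* Up to entrywise factors $1+o(1/\omega)$, the matrix $(p_{uv}/\pi_u\pi_v)$ equals $\frac nT\sum_{r\le T}(A/n)^r$. For $r\ge2$, Lemma 3 gives $\|(A/n)^r-J/n\|_F=o(1/\omega)$. Thus $N=\log_+(J+Z/T)$ up to Frobenius error $o(n/\omega)$.

Since $|\log_+(1+x)-\max(x,0)|\le x^2$, we also have $N_{uv}=2\max(\xi_{uv},0)/(T\omega)$ up to an error of that order. The densities are even, so $2\max(\xi_{uv},0)$ has conditional mean $\alpha+\gamma\sigma z_uz_v$ for $u\ne v$. By (F2), w.h.p.
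$$\|N-N_*\|=o(n/\omega),\qquad N_*=\frac{\alpha J+\gamma\sigma zz^\top}{T\omega}.\tag{5}$$

*What the samples reveal.* By Lemma 4 with $\tau=s/2$, we may replace the walks by independent counts $Y_{uv}\sim\text{Poisson}(sA_{uv})$ for $u<v$, at a cost of $o(1)$ in total variation. Indeed, each count can be split fairly between the two orientations, and the diagonal tokens have a known law.

Given the signs, $Y_{uv}\sim Q_{\sigma z_uz_v}$. Let $\mathcal L_{\sigma,z}$ be the likelihood ratio against independent $Q$-distributed counts. Define
$$W=\mathbb E_{\sigma,z}[\sigma zz^\top\mathcal L_{\sigma,z}],\qquad W'=\mathbb E_{\sigma,z}[zz^\top\mathcal L_{\sigma,z}].$$
For an independent copy $(\sigma',z')$, put $w_u=z_uz_u'$ and $S=\sum_uw_u$. Then
$$\mathbb E_Q\,\mathcal L_{\sigma,z}\mathcal L_{\sigma',z'}=\prod_{u<v}(1+\chi\sigma\sigma'w_uw_v).$$
Now $\sum_{u<v}w_uw_v=(S^2-n)/2$, and $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$. So this product differs from 1 by at most $e^{\chi(S^2+n)+\chi^2n^2}-1$. The variable $S/\sqrt n$ is uniformly sub-Gaussian, $n\chi\to0$, and $\mathbb E[\sigma\sigma'S^2]=0$. Hence
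$$\mathbb E_Q\|W\|_F^2\le\mathbb E\big[S^2\big(e^{\chi(S^2+n)+\chi^2n^2}-1\big)\big]=o(n),\qquad\mathbb E_Q\|W'\|_F^2=O(n).\tag{6}$$

*Part (a).* Given an estimator, let $X=T\omega\hat N-\alpha J$ if this matrix has norm at most $2\gamma n$, and let $X=0$ otherwise. In both cases,
$$\min\{T\omega\|\hat N-N_*\|,\,3\gamma n\}\ge\gamma n-\sigma z^\top Xz/n.$$
Since $\|X\|_F\le2\gamma n^{3/2}$, (6) gives $\mathbb E[\sigma z^\top Xz]=\mathbb E_Q\langle X,W\rangle=o(n^2)$. The left side therefore has mean at least $(\gamma-o(1))n$. It is bounded by $3\gamma n$, so we may discard the events of probability $o(1)$ above.

Using (5) and $\pi_u=(1+o(1))/n$, some $\kappa$-balanced network has
$$\mathbb E\|\hat N-N\|_\pi\ge\frac{\gamma-o(1)}{T\omega}\ge(1-O(\delta))\,T^{-3/2}\rho.$$
Let $\delta\to0$.

*Part (b).* W.h.p. $\sum_uz_u=o(n)$. The two nonzero singular values of $N_*/n$ are then $(\alpha+o(1))/(T\omega)$ and $(\gamma+o(1))/(T\omega)$, and $z$ lies in the range of $N_*$. The claims about $N$ follow from (5), Weyl's inequality and the Davis–Kahan theorem, after rescaling $\delta$. If $R$ has rank at most $k=o(n)$, then (6) gives $\mathbb E\,z^\top Rz=\mathbb E_Q\langle R,W'\rangle\le C\sqrt{kn}=o(n)$. Passing from counts back to walks adds $o(n)$. ∎

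### D. Proof of Theorem 3

Constants here may depend on $T$ and $\kappa$.

**Part (a).** Let $\lambda=M/(4\,\mathrm{vol})$ be the expected count of a directed edge in one batch. By Chernoff bounds, the following hold w.h.p.

- If $\lambda<4\log n$, Step 1 does not stop.
- If $\lambda\ge4\log n$, every edge is seen, so stopping gives the exact answer.
- If $\lambda\ge100\log n$, Step 1 stops.

It remains to analyze Steps 2–4 when $\lambda<100\log n$.

Put $\eta=\sqrt{n\log n/M}$, which is $o(\epsilon)$. W.h.p. $\hat\pi_u=(1+O(\eta))\pi_u$ for all $u$. The collision indicators are pairwise independent and $\mathrm{vol}\le n^2$, so Chebyshev's inequality gives $\widehat{\mathrm{vol}}=(1+O(\eta))\,\mathrm{vol}$ w.h.p.

Let $\hat B=\Pi^{-1/2}E\,\Pi^{-1/2}$. It is an average of independent matrices $e_ue_v^\top/\sqrt{\pi_u\pi_v}$ with mean $B$. Their norms, and the norms of both second-moment matrices, are at most $n/\kappa$. So (F3) gives $\|\hat B-B\|=O(\eta)$. W.h.p. every edge count is $O(\log n)$, and hence
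$$\|\hat B\|_F^2=O\Big(\frac{n^2\log n}M\Big),\qquad\|B\|_F^2\le\frac{n^2}{\kappa^2\,\mathrm{vol}}=O\Big(\frac{n^2\log n}M\Big).$$
Lemma 3 gives $\|\hat B^r-B^r\|_F=O(n^{3/2}\log n/M)$ for $2\le r\le T$. The estimated scales change $\hat H$ and $\hat K$ by entrywise factors $1+O(\eta)$. By (1),
$$\|\log_+\hat H+A\circ\hat\Delta-N\|_\pi=O(n^{3/2}\log n/M+\eta).$$

Finally, $0\le\hat\Delta\le\hat K$. This gives $\widehat{\mathrm{vol}}\,\hat\Delta_{uv}=O(1/(\pi_u\pi_v))$ and $\|A\circ\hat\Delta\|_\pi=O(\|B\|)=O(1)$. Given the first three batches, the same use of (F3) shows that $\widehat{\mathrm{vol}}\,E'\circ\hat\Delta$ is within $O(\eta)$ of its mean in $\|\cdot\|_\pi$. That mean is $(\widehat{\mathrm{vol}}/\mathrm{vol})\,A\circ\hat\Delta$, which is within $O(\eta)$ of $A\circ\hat\Delta$. The total error is at most $\epsilon$ when $C$ is large.

**Part (c).** Put $\kappa'=\epsilon^2/(16(T+1))$ and $V_0=\{u:\hat\pi_u\ge2\kappa'/n\}$. W.h.p. the vertices in $V_0$ have $\pi_u\ge\kappa'/n$, and the others have $\pi_u\le4\kappa'/n$.

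Discarding walks that visit a vertex outside $V_0$ removes mass at most $4(T+1)\kappa'$ from $p$. Since $|\log_+x-\log_+y|^2\le|x-y|$, this changes $N$ by at most $\epsilon/2$ in $\|\cdot\|_\pi$, with $\pi$ held fixed. Run Steps 3 and 4 on the principal submatrices indexed by $V_0$, and output zero elsewhere. The proof of (a) applies with $\kappa'$ and $\epsilon/2$.

**Part (b).** It suffices to treat sequences with $n\to\infty$ and $\epsilon\to0$, using a constant $c$ that does not depend on the sequence. Take $\mu_\pm$ from Lemma 5 with $\delta=0.01$. Let $\omega=c_0/\epsilon$ for a small constant $c_0\le1$ chosen below, and put
$$\Omega=6\sqrt{\log n},\quad s=\frac{\omega^2}{\Omega^2},\quad h=\Big\lceil\frac{\sqrt n}{\omega\log n}\Big\rceil,\quad\ell=\Big\lfloor\frac n{3h}\Big\rfloor,\quad q=\frac{sh}\ell.$$
Then $h\ge n^{1/3}/\log n$, $\ell/h=\Theta(\omega^2\log^2n)$ and $q=\Theta(\log^{-3}n)$.

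*The graph.* Take a set $U$ of $\ell h$ vertices, and a set $V'$ consisting of $h$ disjoint cliques of size $\ell$. Under hypothesis $\pm$, draw independent $\xi_{ui}\sim\mu_\pm$ for $u\in U$ and $i\le h$. Put $y_{ui}=1+\xi_{ui}/\omega$ and $Z_{ui}=y_{ui}^2-1$. Join $u$ to each vertex of clique $i$ independently with probability
$$\min\big\{1,\ (1-e^{-sy_{ui}^2/\ell})/q\big\}.\tag{7}$$
W.h.p. all $|\xi_{ui}|\le n^{0.01}$. Then the minimum is inactive, and (7) equals $(1+o(1/\omega))\,y_{ui}^2/h$. Moment and Chernoff bounds show that w.h.p. the degrees are $\ell$ on $U$ and $2\ell$ on $V'$, up to factors $1+o(1/\omega)$.

Let
$$a_T=\frac1T\sum_{r=2}^T\big(1-(-\tfrac12)^r\big)\in\Big[\frac38,\ 1-\frac1T\Big].$$
On the remaining vertices, place a fixed graph of volume $3\ell^2h(1/a_T-1)+O(1)$ whose degrees differ by at most one. These degrees are at least $(3-o(1))\ell/T$. The total volume is $(1+o(1/\omega))\,3\ell^2h/a_T$, so the average degree is at most $(8/3+o(1))\ell$. Thus the graph is $\kappa$-balanced w.h.p.

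*Its NetMF matrix.* We compute the average of $N$ over $U\times V'$ up to $o(1/\omega)$. Adjacent pairs form a fraction $O(1/h)$ of this block, and all entries of $N$ are $O(\log n)$. So we may replace $N$ by $\log_+H$. We may also ignore entrywise factors $1+o(1/\omega)$, and Frobenius errors $o(1/\omega)$ in the powers $B^r$.

First normalize by the ideal degrees $\ell$ and $2\ell$. Next replace the adjacency matrix on $U\cup V'$ by its mean given $\xi$, and add a loop at each vertex of $V'$. By (F3), this changes the normalized matrix by $O(\sqrt{\log n/\ell})$ in spectral norm. Both matrices have Frobenius norm $O(\sqrt h)$. By Lemma 3, their powers with $2\le r\le T$ differ in Frobenius norm by $O(\sqrt{h\log n/\ell})=o(1/\omega)$. Finally, replace (7) by $y_{ui}^2/h$.

The resulting matrix is $B_0+B_1+B_2$, where:

- $B_0$ has entries $1/(\sqrt2\,\ell h)$ between $U$ and $V'$, and has rank two;
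- $B_1$ is half the projection onto vectors supported on $V'$ and constant on cliques;
- $B_2$ has entries $Z_{ui}/(\sqrt2\,\ell h)$ between $u$ and clique $i$.

As in Appendix C, w.h.p. $\|B_2\|=o(1/\omega)$ and $\|B_2\|_F=O(1/\omega)$.

Expand the $r$-th power. A term with two factors $B_2$, or with both $B_2$ and $B_0$, has Frobenius norm $o(1/\omega)$. On the block $U\times V'$, what remains is $(B_0+B_1)^r+2^{1-r}B_2$.

The matrix $B_0+B_1$ describes a walk that always moves from $U$ to $V'$, and moves back with probability $1/2$. Started in $U$, after $r$ steps this walk has uniform mass $\frac23(1-(-\frac12)^r)$ on $V'$, whose stationary mass is $\frac23$. By our choice of volume, this part contributes 1 to each entry of $H$ in the block. Up to the errors allowed above, for $x$ in clique $i$,
$$H_{ux}=1+c_1Z_{ui},\qquad c_1=\frac3{2Ta_T}\sum_{r=2}^T2^{1-r}>0.$$
Hence w.h.p. the block average of $N$ is $(c_1\mathbb E_{\mu_\pm}|\xi|+o(1))/\omega$. The two hypotheses give values at least $c_1/(2\omega)$ apart.

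An estimate with $\|\hat N-N\|_\pi\le\epsilon$ determines the block average to within $n\epsilon/(\kappa\ell h)\le4\epsilon/\kappa$. If $c_0\le c_1\kappa/20$, it therefore identifies the hypothesis.

*What the samples reveal.* Give each directed edge Poisson$(\tau)$ tokens, where $1-e^{-2\tau}=q$. Given $\xi$, and outside an event of probability $o(1)$, the pairs between $u$ and clique $i$ independently receive at least one token with probability $1-e^{-sy_{ui}^2/\ell}$. The set of such pairs can be generated by throwing Poisson$(sy_{ui}^2)$ balls uniformly into the clique. Given these sets, all token counts have a known law.

Since $sy_{ui}^2=(\sqrt s+\xi_{ui}/\Omega)^2$, the tokens can thus be simulated from at most $n^2$ independent draws from $Q_\pm$. By Lemma 5, the total variation distance between the two hypotheses is at most $n^2\sqrt\chi+o(1)=o(1)$.

Finally, $\tau\,\mathrm{vol}\ge q\,\mathrm{vol}/2=\Theta(n^{3/2}\omega/\log^2n)$. For small $c$, Lemma 4 simulates $cn^{3/2}/(\epsilon\log^2n)$ walks from the tokens. These walks therefore cannot identify the hypothesis with probability $0.9-o(1)$, which proves (b). ∎
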